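\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\Wt}{\overline{W}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Computing Factor-Two Equilibria of Common-Prize Lossy Contests with Any Number of Players}
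\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-stage contests in which a player's allocation determines a random arrival time at every stage, arrival times are independent across players, and a prize that all players value equally goes to the first arrival or is lost. The class contains lossy Tullock games with indivisible resources and arbitrary participation functions, discrete multiplayer Colonel Blotto games, and nearest-vehicle competition between fleets. Its mixed Nash equilibria are PPAD-hard to compute. We show that, once every entry is given a small probability of failing, one explicit correction makes the pseudo-gradient of every such game monotone. Consequently, if the arrival laws are efficiently described and each player can efficiently optimize linear functions over its own allocations, we can compute independent mixed strategies against which no player, and no coalition, can more than double its payoff, up to an additive error $\delta$. The running time is polynomial in the input size, including the number of players, and in $\log(1/\delta)$. Costs that depend only on a player's own allocation are allowed if they are additive over stages, with the factor applied to the prizes alone. We also give a semi-decentralized iteration with the same factor, and show that some constant factor larger than one is PPAD-hard to achieve.
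\end{abstract}

\section{Introduction}\label{sec:1}

Many competitive allocation problems share a simple structure: several players spread limited resources over a number of stages, and the prize of each stage is awarded according to what the players have committed to it. The stages may be electoral districts, zones of a city, or intervals of a planning horizon. Maljkovic, Nilsson and Geroliminis~\cite{MNG} observed that in service markets part of each prize is forfeited when supply is scarce, and modeled this loss as the payoff of a fictitious player in a Tullock contest. For divisible resources and concave profits, they derived from Rosen's condition~\cite{Rosen} a test for uniqueness of the Nash equilibrium, together with a semi-decentralized iteration that finds the equilibrium when the test is passed.

The convexity behind these results is missing in many of the motivating applications. Vehicles are indivisible, returns to participation can be increasing, and a passenger may simply take the nearest vehicle. Pure equilibria then need not exist, and the players have to randomize. With two players and no loss the game is constant-sum and can be solved by linear programming~\cite{Duel,Ahm}. Beyond this case the known results are largely negative. Bichler and Ghosh~\cite{BG} proved that the discrete Colonel Blotto game with common values is PPAD-complete at inverse-polynomial accuracy already for three players, following earlier hardness results for player-specific values~\cite{BG0,PK}. Discrete Tullock contests with general effort menus and costs are PPAD-complete as well~\cite{DT}. No-regret learning remains efficient in Blotto games~\cite{Beag}, but it yields coarse correlated equilibria, which require shared randomness.

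The closest positive results are also in~\cite{BG}. For common-value Blotto games with equal budgets, symmetry makes the problem convex and high-precision equilibria can be found in polynomial time. For unequal budgets, an additive error of $\delta$ times the total prize is achieved in polynomial time with exponent $O(1/\delta^3)$. Such a guarantee is strong for players with a large market share. However, it says nothing about a player who cannot win a $\delta$ fraction of the market, and the average one of $N$ players wins at most a $1/N$ fraction. It is therefore natural to ask for a guarantee relative to each player's own payoff. In general games with nonnegative payoffs, a factor of two is easy to obtain for two players~\cite{FNS}, whereas the analogous construction for $N$ players deteriorates as $N$ grows~\cite{HRS}. To the best of our knowledge, no polynomial-time algorithm with a factor independent of $N$ was known, even for common-value Blotto games.

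This paper provides such an algorithm for a general class of contests that we call \emph{lossy races}. We start from the classical interpretation of a Tullock contest as a race between exponential clocks~\cite{BH}, keep the fictitious player of~\cite{MNG}, and allow general clocks and strategy polytopes. The pseudo-gradient of the resulting game need not be monotone. Our main finding is that it becomes monotone if each player charges itself a particular toll for pre-empting its own entry, and that this toll distorts the player's incentives by no more than its current payoff. Solving a modified game exactly in order to approximate the original one is a familiar idea in congestion games~\cite{CFGS}, and our treatment of coalitions adapts the covering argument of Vetta~\cite{Vetta}. The correction and the identity that proves its monotonicity are the new ingredients. The contributions are the following:
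\begin{itemize}
\item For every lossy race in which each entry fails with positive probability, we write the quadratic form of the Jacobian of the corrected pseudo-gradient as a sum of squares (Theorem~\ref{th:1}).
\item Suppose that the arrival laws are efficiently described and that linear optimization over each player's strategies is tractable. We then compute, in time polynomial in the input size and $\log(1/\delta)$, independent strategies against which no coalition can more than double its payoff, up to an additive $\delta$ (Theorem~\ref{th:2}). The additive error can be removed, at factor $2+\lambda$ for any $\lambda>0$, if there are no costs, players may abstain, and a positive lower bound on their monopoly payoffs is known.
\item We apply the result to Blotto and lossy Tullock games with integer budgets given in unary, and to fleets whose vehicles have independent dynamics. In lossy Tullock games, the factor for unilateral deviations improves to one plus the largest share of a stage that a player can obtain.
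\item We show that some constant factor larger than one is PPAD-hard for unilateral deviations, and that every factor below $e/(e-1)$ is NP-hard for coalitions. We do not determine the best achievable factors.
\end{itemize}
Section~\ref{sec:2} introduces the model and the solution concept. Section~\ref{sec:3} develops the correction, and Section~\ref{sec:4} turns it into algorithms. Section~\ref{sec:5} treats the applications, Section~\ref{sec:6} proves the lower bounds, and Section~\ref{sec:7} lists open questions.

\textit{Notation:} We write $\Z_K=\{0,\ldots,K-1\}$, use $\col(\cdot)$ to stack vectors, and denote the Euclidean norm by $\|\cdot\|$, the projection onto $\mc X$ by $\Pi_{\mc X}$, and the Jacobian of $\bg$ by $\mathbf D\bg$. For functions of time, $\int f\,dG$ means $\int_0^\infty f(t)G'(t)\,dt$, and $f(\infty)$ is the limit at infinity.

\section{Resource Allocation in Lossy Races}\label{sec:2}

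Let $\mc I=\{1,\ldots,N\}$ be the set of players, and reserve the index $0$ for the fictitious player. Stage $k\in\Z_K$ carries a prize $W_k\geq0$, which is the same for all players, and $\Wt=\sum_kW_k>0$. The strength of an entry is described by the time at which it arrives.

\begin{definition}[Arrival law]
An \emph{arrival law} is the distribution of a random time $\tau\in[0,\infty]$ whose distribution function $G(t)=\Pr(\tau\leq t)$ is Lipschitz on $[0,\infty)$ and satisfies $G(0)=0$. We identify the law with $G$. The entry fails, i.e., $\tau=\infty$, with probability $1-G(\infty)$.
\end{definition}

At stage $k$, player $i$ enters at one of finitely many \emph{levels} $s\in\mc L_{i,k}$, such as a bid, a number of vehicles, or a location. Level $s$ has an arrival law $G^s_{i,k}$, and the fictitious player has an arrival law $G_{0,k}$. A strategy of player $i$ is a vector $\bx_i=\col(x_{i,k})_{k\in\Z_K}$, where $x_{i,k}$ is a probability vector on $\mc L_{i,k}$. The feasible strategies form a nonempty polytope $\mc X_i$. We let $\mc X=\prod_i\mc X_i\subset\R^n$, with $n=\sum_{i,k}|\mc L_{i,k}|$.

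Typically, player $i$ has a possibly exponential set of allocations, each of which selects one level per stage, and $\mc X_i$ is the convex hull of their incidence vectors. Its points are then the stage marginals of mixed strategies. These marginals determine all payoffs, because payoffs are additive over stages. For $\bx\in\mc X$, $i\in\mc I$ and $j\in\mc I\cup\{0\}$, we put
\begin{equation}\label{eq:surv}
G_{i,k}=\sum_{s\in\mc L_{i,k}}x^s_{i,k}G^s_{i,k},\qquad S_{j,k}=1-G_{j,k},\qquad S_k=\prod_{l=0}^NS_{l,k},\qquad S_{-j,k}=\prod_{l\neq j}S_{l,k},
\end{equation}
where the last product ranges over $l\in\{0,\ldots,N\}\setminus\{j\}$.

\begin{definition}[Lossy race]\label{def:race}
In a \emph{lossy race} $\mc G$, a joint strategy $\bx\in\mc X$ generates at each stage $k$ independent times $\tau_{0,k},\ldots,\tau_{N,k}$ with laws $G_{0,k},\ldots,G_{N,k}$. Player $i\in\mc I$ wins $W_k$ if $\tau_{i,k}$ is strictly smaller than all the other times, and the prize is lost if no player in $\mc I$ wins it. Given cost vectors $c_i$, the payoff and the profit of player $i$ are
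\begin{equation}\label{eq:payoff}
\bp_i(\bx)=\sum_{k\in\Z_K}W_k\int S_{-i,k}\,dG_{i,k},\qquad \bu_i(\bx)=\bp_i(\bx)-c_i^T\bx_i .
\end{equation}
\end{definition}

Ties at finite times have probability zero. Suppose that level $s$ has an exponential law with rate $\phi_{i,k}(s)\geq0$, and that the fictitious player has rate $\varepsilon_k>0$. At levels $s_1,\ldots,s_N$, player $i$ then earns
\begin{equation}\label{eq:tullock}
W_k\frac{\phi_{i,k}(s_i)}{\sum_{j\in\mc I}\phi_{j,k}(s_j)+\varepsilon_k},
\end{equation}
which is the lossy Tullock payoff of~\cite{MNG}. No concavity of $\phi_{i,k}$ is required here.

\subsection{Solution concept for lossy races}

A \emph{deviation} $\sigma$ of a coalition $\mc C\subseteq\mc I$ is a random choice of levels for its members whose marginals $\by_i$ lie in $\mc X_i$. The choice may be correlated within $\mc C$, but is independent of everything else. Given the levels, the arrival times are drawn independently. We write $\bp_{\mc C}(\sigma,\bx_{-\mc C})$ for the expected prize that the coalition then wins, and put $\bc_{\mc C}(\sigma)=\sum_{i\in\mc C}c_i^T\by_i$, $\bp_{\mc C}(\bx)=\sum_{i\in\mc C}\bp_i(\bx)$ and $\bu_{\mc C}(\bx)=\sum_{i\in\mc C}\bu_i(\bx)$.

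\begin{definition}[Approximate equilibrium]\label{def:eq}
Let $\rho\geq1$ and $\delta\geq0$. A joint strategy $\bx\in\mc X$ is a \emph{$(\rho,\delta)$-strong equilibrium} if
\begin{equation}\label{eq:eq}
\bu_{\mc C}(\bx)\geq\frac1\rho\,\bp_{\mc C}(\sigma,\bx_{-\mc C})-\bc_{\mc C}(\sigma)-\delta
\end{equation}
for every coalition $\mc C$ and every deviation $\sigma$. It is a \emph{$(\rho,\delta)$-Nash equilibrium} if~\eqref{eq:eq} holds whenever $|\mc C|=1$.
\end{definition}

A $(1,0)$-Nash equilibrium is an exact one. Without costs, \eqref{eq:eq} is the usual multiplicative notion. With costs, the factor applies to the prizes alone, as in the maximization of a submodular function minus a linear one~\cite{SVW}.

Our guarantee will hold even if the coalition may keep its original entries and add those of $\sigma$, drawn independently of them. We denote the expected prize that it wins with all these entries by $\bp_{\mc C}(\sigma\oplus\bx)$. Clearly, $\bp_{\mc C}(\sigma\oplus\bx)\geq\bp_{\mc C}(\sigma,\bx_{-\mc C})$.

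\subsection{Description of the input}

The following assumption is needed only for the statements about running time. A \emph{piecewise polynomial} law is specified by listing its finitely many rational breakpoints and all rational coefficients of its pieces.

\begin{assumption}\label{as:1}
(a) The prizes and costs are rational, and the levels are listed explicitly. (b) The vertices of each $\mc X_i$ have polynomially bounded encoding length, and every rational linear function can be maximized over $\mc X_i$ in polynomial time. (c) For each arrival law and each $\xi>0$, a piecewise polynomial arrival law within total variation distance $\xi$ can be constructed in time polynomial in the input size and $\log(1/\xi)$.
\end{assumption}

Exponential laws with rational rates satisfy (c). Rate zero is trivial. For a rate $\phi>0$ and an integer $m\geq1$, restrict the density $\phi e^{-\phi t}$ to $[0,m/\phi]$ and replace the exponential by its Taylor polynomial of degree $6m$, which is positive because the degree is even. The $L^1$ error is at most $e^{-m}+m^{6m+2}/(6m+2)!\leq2^{1-m}$, and normalizing at most doubles it.

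\section{Characterization of Approximate Equilibria in Lossy Races}\label{sec:3}

We first reduce Definition~\ref{def:eq} to one test per player. Fix $\bx\in\mc X$ and $\by_i\in\mc X_i$. Let $T_{i,k}=\min_{j\neq i}\tau_{j,k}$ be the earliest arrival among the rivals of player $i$, including the fictitious one. Let $\tau'_{i,k}$ be an independent time with law $Y_{i,k}=\sum_sy^s_{i,k}G^s_{i,k}$. The \emph{overlap}
\begin{equation}\label{eq:overlap}
\bo_i(\by_i,\bx)=\sum_kW_k\Pr\bigl(\tau'_{i,k}<\tau_{i,k}<T_{i,k}\bigr)=\sum_kW_k\int Y_{i,k}S_{-i,k}\,dG_{i,k}
\end{equation}
is the prize that a new entry of player $i$ would take from its old one. We define the net value of the new entry, and the \emph{residual} of player $i$, by
\begin{align}
\be_i(\by_i,\bx)&=\bp_i(\by_i,\bx_{-i})-\bo_i(\by_i,\bx),\label{eq:net}\\
\br_i^\rho(\bx)&=\max_{\by_i\in\mc X_i}\bigl\{\be_i(\by_i,\bx)-\bp_i(\bx)-\rho\,c_i^T(\by_i-\bx_i)\bigr\}.\label{eq:res}
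\end{align}
The events $\{\tau'_{i,k}<T_{i,k}\leq\tau_{i,k}\}$ and $\{\tau'_{i,k}<\tau_{i,k}<T_{i,k}\}$ are disjoint subsets of $\{\tau'_{i,k}<T_{i,k}\}$, so
\begin{equation}\label{eq:gain}
\be_i(\by_i,\bx)\geq\sum_kW_k\Pr\bigl(\tau'_{i,k}<T_{i,k}\leq\tau_{i,k}\bigr).
\end{equation}

\begin{lemma}[Equilibrium test]\label{lem:test}
For every $\bx\in\mc X$, every coalition $\mc C$, and every deviation $\sigma$ with marginals $\by_i$,
\begin{equation}\label{eq:union}
\bp_{\mc C}(\sigma\oplus\bx)\leq\bp_{\mc C}(\bx)+\sum_{i\in\mc C}\be_i(\by_i,\bx).
\end{equation}
If $\delta\geq0$ and $\br_i^2(\bx)\leq\delta/N$ for all $i\in\mc I$, then
\begin{equation}\label{eq:main}
\bu_{\mc C}(\bx)\geq\tfrac12\,\bp_{\mc C}(\sigma\oplus\bx)-\bc_{\mc C}(\sigma)-\delta\quad\text{for all }\mc C\text{ and }\sigma,
\end{equation}
and in particular $\bx$ is a $(2,\delta)$-strong equilibrium.
\end{lemma}
\begin{proof}
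Fix a stage $k$, and let $T$ be the earliest arrival outside $\mc C$, including that of the fictitious player. Suppose that the coalition wins the stage with the added entries but not without them. Then $\tau_{j,k}\geq T$ for all $j\in\mc C$, and $\tau'_{i,k}<T$ for some $i\in\mc C$. For this $i$ we have $T_{i,k}=T$, and hence $\tau'_{i,k}<T_{i,k}\leq\tau_{i,k}$. A union bound and~\eqref{eq:gain} give~\eqref{eq:union}. By~\eqref{eq:res}, the right-hand side of~\eqref{eq:union} is at most $2\bu_{\mc C}(\bx)+2\bc_{\mc C}(\sigma)+\delta$, which implies~\eqref{eq:main}.
\end{proof}

The test is insensitive to small changes in the arrival laws.

\begin{lemma}[Perturbation]\label{lem:pert}
If every arrival law is changed by at most $\xi$ in total variation, then each $\br_i^\rho(\bx)$ changes by at most $3(N+2)\xi\Wt$.
\end{lemma}
\begin{proof}
Each of $\bp_i(\by_i,\bx_{-i})$, $\bo_i(\by_i,\bx)$ and $\bp_i(\bx)$ is a $W_k$-weighted sum of probabilities of events that involve at most $N+2$ independent times. The law of each time is a fixed mixture of the given laws, so it changes by at most $\xi$. Hence each of the three terms changes by at most $(N+2)\xi\Wt$.
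\end{proof}

For $\eta\in(0,1)$, we call $\mc G$ \emph{$\eta$-regular} if $G^s_{i,k}(\infty)\leq1-\eta$ for all $i\in\mc I$, $k$ and $s$, so that $S_{i,k}\geq\eta$. Any lossy race becomes $\eta$-regular when all $G^s_{i,k}$ are multiplied by $1-\eta$. This \emph{thinning} changes each law by at most $\eta$ in total variation. For an $\eta$-regular game, we define the \emph{corrected gradient} $\bg=\col(\bg_i)_{i\in\mc I}$ by its components
\begin{equation}\label{eq:g}
\bg^s_{i,k}(\bx)=W_k\int S_{-i,k}\,dG^s_{i,k}-W_k\int G^s_{i,k}\,S_{-i,k}\,\frac{dG_{i,k}}{S_{i,k}} .
\end{equation}
The first term is the partial derivative of $\bp_i$ with respect to $x^s_{i,k}$. The second is a toll on level $s$ for arriving before the player's own entry, weighted by the hazard rate of that entry. We let
\begin{equation}\label{eq:F}
F(\bx)=\rho\col(c_i)_{i\in\mc I}-\bg(\bx),\qquad\gap(\bx)=\max_{\by\in\mc X}F(\bx)^T(\bx-\by).
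\end{equation}
Thus $\gap(\bx)=0$ exactly when $\bx$ solves the variational inequality $\mathrm{VI}(\mc X,F)$. The next lemma shows that the toll is small enough to preserve the equilibrium test.

\begin{lemma}[Residual bound]\label{lem:gap}
In an $\eta$-regular lossy race, $\br_i^\rho(\bx)\leq\gap(\bx)$ for all $i\in\mc I$ and $\bx\in\mc X$.
\end{lemma}
\begin{proof}
For $\by_i\in\mc X_i$, definition~\eqref{eq:g} gives
\[
\bg_i(\bx)^T(\by_i-\bx_i)=\bp_i(\by_i,\bx_{-i})-\bp_i(\bx)-\sum_kW_k\int\frac{Y_{i,k}-G_{i,k}}{1-G_{i,k}}\,S_{-i,k}\,dG_{i,k}.
\]
Since $Y_{i,k}\leq1$, we have $Y_{i,k}-G_{i,k}\leq Y_{i,k}(1-G_{i,k})$. The last sum is therefore at most $\bo_i(\by_i,\bx)$, and
\[
\be_i(\by_i,\bx)-\bp_i(\bx)-\rho\,c_i^T(\by_i-\bx_i)\leq\bigl(\rho c_i-\bg_i(\bx)\bigr)^T(\bx_i-\by_i).
\]
The right-hand side is at most $\gap(\bx)$, as is seen by taking $\by=(\by_i,\bx_{-i})$ in~\eqref{eq:F}.
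\end{proof}

The toll is also large enough to restore monotonicity, however many players there are.

\begin{theorem}[Monotonicity]\label{th:1}
Let $\mc G$ be an $\eta$-regular lossy race, $\bx\in\mc X$ and $\bh\in\R^n$. For $i\in\mc I$, put $H_{i,k}=\sum_sh^s_{i,k}G^s_{i,k}$ and $b_{i,k}=H_{i,k}/S_{i,k}$. Let $b_{0,k}=0$ and $B_k=\sum_{i\in\mc I}b_{i,k}$. Then
\begin{equation}\label{eq:sos}
\bh^T\mathbf DF(\bx)\,\bh=\sum_{k\in\Z_K}\frac{W_k}2\biggl[S_k(\infty)B_k(\infty)^2+\sum_{j=0}^N\int\bigl(B_k-2b_{j,k}\bigr)^2S_{-j,k}\,dG_{j,k}\biggr].
\end{equation}
Consequently, $(F(\bx)-F(\by))^T(\bx-\by)\geq0$ for all $\bx,\by\in\mc X$.
\end{theorem}
\begin{proof}
The cost term of $F$ is constant, and $\bg$ separates over stages. It thus suffices to treat one stage with $W_k=1$, and we drop the index $k$. All functions of time below are bounded and Lipschitz with integrable derivatives, and $S_i\geq\eta/2$ for $i\in\mc I$ in a neighborhood of $\bx$. We may therefore differentiate under the integral sign and integrate by parts.

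Introduce the nonnegative measures $d\mu_j=S_{-j}\,dG_j$ for $j=0,\ldots,N$. The product rule and the identity $H_i=S_ib_i$ give
\begin{equation}\label{eq:two}
-dS=\sum_{j=0}^Nd\mu_j,\qquad S_{-i}\,dH_i=S\,db_i-b_i\,d\mu_i\quad(i\in\mc I).
\end{equation}
Let $Q(\theta)=\bh^T\bg(\bx+\theta\bh)$, so that the left-hand side of~\eqref{eq:sos} is $-Q'(0)$. By~\eqref{eq:g},
\[
Q=\sum_{i\in\mc I}\Bigl(\int S_{-i}\,dH_i-\int b_i\,S_{-i}\,dG_i\Bigr),
\]
where $H_i$ does not depend on $\theta$. At $\theta=0$, the other quantities have derivatives
\[
\partial_\theta G_i=H_i,\qquad\partial_\theta S_{-i}=-(B-b_i)S_{-i},\qquad\partial_\theta b_i=b_i^2 .
\]
The derivative of the first integral in $Q$ is $-\int(B-b_i)S_{-i}\,dH_i$. The derivative of the second is
\[
\int\bigl(b_i^2-b_i(B-b_i)\bigr)\,d\mu_i+\int b_i\,S_{-i}\,dH_i .
\]
Subtracting, and then using the second identity in~\eqref{eq:two}, we obtain
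\begin{align}
-Q'(0)&=\sum_{i\in\mc I}\Bigl(\int B\,S_{-i}\,dH_i+\int(2b_i^2-Bb_i)\,d\mu_i\Bigr)\nonumber\\
&=\int SB\,dB+\sum_{i\in\mc I}\int(2b_i^2-2Bb_i)\,d\mu_i .\label{eq:mid}
\end{align}
Since $B(0)=0$, integration by parts and the first identity in~\eqref{eq:two} yield
\[
\int SB\,dB=\frac12S(\infty)B(\infty)^2+\frac12\sum_{j=0}^N\int B^2\,d\mu_j .
\]
We insert this into~\eqref{eq:mid}. As $b_0=0$ and $\frac12B^2-2Bb_j+2b_j^2=\frac12(B-2b_j)^2$, this proves~\eqref{eq:sos}. Monotonicity follows by integrating~\eqref{eq:sos} along the segment from $\by$ to $\bx$, with $\bh=\bx-\by$.
\end{proof}

\begin{remark}
Without the toll, the same calculation produces the integrand $(B-b_j)^2-\sum_{l\neq j}b_l^2$ in place of $(B-2b_j)^2$. This form is indefinite in general, which is why tests based on Rosen's condition, such as the one in~\cite{MNG}, do not apply to the mixed game.
\end{remark}

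\section{Computation of Approximate Equilibria}\label{sec:4}

By Lemmas~\ref{lem:test}--\ref{lem:gap} and Theorem~\ref{th:1}, it remains to solve a monotone variational inequality. We will take $\eta$ proportional to $\delta$, so the running time may depend on $\eta$ only through $\log(1/\eta)$.

\begin{lemma}[Evaluation]\label{lem:eval}
In an $\eta$-regular lossy race, $\|\bg\|\leq n\Wt/\eta$ on $\mc X$, and $\bg$ is Lipschitz on $\mc X$ with constant $2n\Wt/\eta$. If the prizes are rational and all laws are piecewise polynomial, then $\bg$ can be evaluated at a rational $\bx\in\mc X$ to accuracy $\kappa$ in time polynomial in the encoding lengths of the game and of $\bx$, and in $\log(1/(\eta\kappa))$.
\end{lemma}
\begin{proof}
We again drop the stage index. Both integrals in~\eqref{eq:g} lie in $[0,1/\eta]$, which gives the first bound. Differentiating with respect to $x^{s'}_j$ for $j\neq i$ replaces the factor $S_j$ by $-G^{s'}_j$, so this derivative is at most $W/\eta$ in absolute value. For $j=i$ it equals
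\[
-W\int G^s_iS_{-i}\Bigl(\frac{dG^{s'}_i}{S_i}+G^{s'}_i\frac{dG_i}{S_i^2}\Bigr),
\]
which is at most $2W/\eta$ in absolute value because $\int dG_i/S_i^2\leq1/\eta$. The Lipschitz bound follows.

For piecewise polynomial laws, the first integral in~\eqref{eq:g} can be computed exactly. For the second, recall that $S_i$ is nonincreasing with values in $[\eta,1]$. Let $t_0=0$. For every integer $l\geq1$ with $2^{-l}\geq S_i(\infty)$, bisection finds in polynomial time a rational $t_l$ with $\frac342^{-l}\leq S_i(t_l)\leq2^{-l}$. These points cut $[0,\infty)$ into at most $1+\log_2(1/\eta)$ intervals, and $2^{-l-2}\leq S_i\leq2^{-l}$ on the interval that starts at $t_l$. On this interval,
\[
0\leq\frac1{S_i}-2^l\sum_{q=0}^{d-1}(1-2^lS_i)^q=\frac{(1-2^lS_i)^d}{S_i}\leq\frac{(3/4)^d}{\eta}.
\]
Replacing $1/S_i$ by the truncated series changes the integral by at most $(3/4)^d/\eta$. The new integrand is piecewise polynomial, of size polynomial in $d$ and the input, and we integrate it exactly.
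\end{proof}

The use of the ellipsoid method for monotone variational inequalities goes back to L\"uthi~\cite{Luthi}. We include a proof of the version that we need, in which the operator is known only approximately.

\begin{lemma}[Ellipsoid method]\label{lem:ell}
Let $\mc X$ satisfy Assumption~\ref{as:1}(b), let $L\geq1$ and $\delta\in(0,1)$ be rational, and let $F$ be monotone, $L$-Lipschitz and bounded in norm by $L$ on $\mc X$. Suppose that $F$ can be evaluated to accuracy $\kappa$ in time polynomial in the input size and $\log(1/\kappa)$. Then a rational $\bx\in\mc X$ with $\gap(\bx)\leq\delta$ can be found in time polynomial in the input size and $\log(L/\delta)$.
\end{lemma}
\begin{proof}
The number $D=2NK$ bounds both the diameter of $\mc X$ and the norms of its points. Put
\[
\nu=\frac{\delta}{4D^2},\qquad r=\frac{\delta}{8LD},\qquad\kappa=\frac{\nu r^2}{4LD},\qquad F_\nu(\bx)=F(\bx)+\nu\bx .
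\]
By Brouwer's theorem, $\mathrm{VI}(\mc X,F_\nu)$ has a solution $\bx^*$, and $\gap(\bx^*)\leq\nu D^2=\delta/4$. Let $\mc Y=\bx^*+\kappa(\mc X-\bx^*)\subseteq\mc X$.

Given a rational $\bx\in\mc X$, we compute $v$ with $\|v-F(\bx)\|\leq\kappa$. The number $\max_{\by\in\mc X}v^T(\bx-\by)$ is then within $\kappa D\leq\delta/4$ of $\gap(\bx)$. If it is at most $3\delta/4$, we return $\bx$. Otherwise $\gap(\bx)>\delta/2$, and since $\gap$ is $2LD$-Lipschitz, $\|\bx-\bx^*\|\geq r$. Monotonicity of $F$ and the choice of $\bx^*$ now give $F_\nu(\bx)^T(\bx-\bx^*)\geq\nu r^2$. As $\|F_\nu(\bx)\|\leq2L$, every $\bz\in\mc Y$ satisfies
\[
(v+\nu\bx)^T(\bx-\bz)\geq\nu r^2-2L\kappa D-\kappa D>0 .
\]
Thus $v+\nu\bx$ strictly separates $\bx$ from $\mc Y$.

Under Assumption~\ref{as:1}(b), one can compute the affine hull of $\mc X$, and separate any outside point from $\mc X$, in polynomial time~\cite[Ch.~6]{GLS}. We run the central-cut ellipsoid method~\cite[Ch.~3]{GLS} in rational coordinates on this affine hull, using the two kinds of cuts. As long as no point is returned, the ellipsoid contains $\mc Y$. The volume of $\mc Y$ is $\kappa^{\dim\mc X}$ times that of $\mc X$, so the logarithm of its inverse is polynomially bounded. A point must therefore be returned after polynomially many steps.
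\end{proof}

We can now state the main result.

\begin{theorem}[Factor-two equilibria]\label{th:2}
Let $\mc G$ be a lossy race that satisfies Assumption~\ref{as:1}, and let $\rho\geq1$ and $\delta\in(0,1)$ be rational. In time polynomial in the encoding lengths of $\mc G$, $\rho$ and $\delta$, one can compute $\bx\in\mc X$ such that $\br_i^\rho(\bx)\leq\delta/N$ for all $i\in\mc I$, with each $\bx_i$ written as a convex combination of vertices of $\mc X_i$. For $\rho=2$, this joint strategy satisfies~\eqref{eq:main} and is a $(2,\delta)$-strong equilibrium.
\end{theorem}
\begin{proof}
Let $\eta=\min\{1/2,\ \delta/(12N(N+2)\Wt)\}$. Replace every arrival law by a piecewise polynomial one within total variation distance $\eta$, and then apply thinning by $1-\eta$. The resulting game $\mc G'$ is $\eta$-regular, and its laws are within $2\eta$ of those of $\mc G$. By Theorem~\ref{th:1} and Lemma~\ref{lem:eval}, its operator $F$ satisfies the hypotheses of Lemma~\ref{lem:ell} with polynomially bounded $\log L$. Hence we can compute $\bx$ with $\gap(\bx)\leq\delta/(2N)$. By Lemma~\ref{lem:gap}, the residuals of $\bx$ in $\mc G'$ are at most $\delta/(2N)$. By Lemma~\ref{lem:pert}, they are at most $\delta/N$ in $\mc G$. A rational point of $\mc X_i$ can be decomposed into vertices in polynomial time~\cite[Ch.~6]{GLS}. The last claim is Lemma~\ref{lem:test}.
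\end{proof}

\begin{remark}
Take $\mc C=\mc I$ in a game without costs. The computed strategy then captures at least half of the largest achievable total payoff, up to $\delta$. This is the bound known for exact Nash equilibria~\cite{Vetta}.
\end{remark}

The additive error can be removed when players may \emph{abstain}, i.e., when each has a strategy whose entries fail at every stage.

\begin{corollary}\label{cor:mult}
Let $\mc G$ satisfy Assumption~\ref{as:1} and have no costs. Suppose that every player may abstain, and that a rational $m>0$ is given such that every player can earn at least $m$ when all other real players abstain. For rational $\lambda\in(0,1]$, a $(2+\lambda,0)$-strong equilibrium can be computed in time polynomial in the encoding lengths of $\mc G$, $m$ and $\lambda$.
\end{corollary}
\begin{proof}
We may assume $m\leq1$. Let $\eta=\lambda/4$ and $\delta=\eta^{N+1}m$, and apply Theorem~\ref{th:2} to the game thinned by $1-\eta$ to obtain $\bx$. Let $\hat\bx_i$ play $\bx_i$ with probability $1-\eta$ and abstain otherwise. The arrival laws of $\hat\bx$ in $\mc G$ are those of $\bx$ in the thinned game. Put $E_i=\max_{\by_i}\be_i(\by_i,\hat\bx)$, evaluated in $\mc G$. Since $\be_i$ is linear in the laws $Y_{i,k}$, the bound on the residual gives $(1-\eta)E_i\leq\bp_i(\hat\bx)+\delta$.

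All players abstain with probability at least $\eta^N$, so~\eqref{eq:gain} implies $E_i\geq\eta^Nm=\delta/\eta$. Hence $E_i\leq\bp_i(\hat\bx)/(1-2\eta)\leq(1+\lambda)\bp_i(\hat\bx)$, and~\eqref{eq:union} completes the proof.
\end{proof}

\subsection{Distributed computation}

In a regular game, $S_{-i,k}=S_k/S_{i,k}$. Player $i$ can therefore evaluate $\bg_i$ from its own data and the aggregate curves $S_k$, without knowing the strategy sets or costs of its rivals. At a pure profile of a lossy Tullock game with total participation $\Phi_k$, this curve is $S_k(t)=e^{-(\Phi_k+\varepsilon_k)t}$, so it generalizes the aggregate that is shared in~\cite{MNG}. Algorithm~\ref{al:1} is the extragradient method~\cite{Korp} for $F$ with $\rho=2$.

\begin{algorithm}[h]
\caption{Semi-decentralized computation}\label{al:1}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta\in(0,1)$, $\bx^{(0)}\in\mc X$, number of rounds $M$
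\State Multiply all laws $G^s_{i,k}$ by $1-\eta$ and set $\gamma=\eta/(4n\Wt)$
\For{$l=0,\ldots,M-1$}
\State Broadcast the curves $S_k$ of $\bx^{(l)}$
\State $\bz_i=\Pi_{\mc X_i}\bigl[\bx_i^{(l)}+\gamma\bigl(\bg_i(\bx^{(l)})-2c_i\bigr)\bigr]$ for all $i\in\mc I$
\State Broadcast the curves $S_k$ of $\bz$
\State $\bx_i^{(l+1)}=\Pi_{\mc X_i}\bigl[\bx_i^{(l)}+\gamma\bigl(\bg_i(\bz)-2c_i\bigr)\bigr]$ for all $i\in\mc I$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{corollary}
For any lossy race, and with exact integrals and projections, the last iterate of Algorithm~\ref{al:1} is a $(2,\delta_M)$-strong equilibrium of the original game, where
\[
\delta_M=O\Bigl(N^2\,\Wt\Bigl(\eta+\frac{nK}{\eta\sqrt M}\Bigr)\Bigr).
\]
\end{corollary}
\begin{proof}
For a monotone $L$-Lipschitz operator on a compact convex set of diameter $D$, the $M$-th extragradient iterate with step $1/(2L)$ has gap $O(LD^2/\sqrt M)$~\cite{COZ}. By Theorem~\ref{th:1} and Lemma~\ref{lem:eval}, this applies to the thinned game with $L=2n\Wt/\eta$ and $D^2\leq2NK$. Lemmas~\ref{lem:gap} and~\ref{lem:pert} bound the residuals in the original game by this gap plus $3(N+2)\eta\Wt$. The claim follows from Lemma~\ref{lem:test}.
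\end{proof}

\section{Connection to Tullock, Colonel Blotto and Fleet Games}\label{sec:5}

In the first two applications, player $i$ splits an integer budget $R_i\geq1$, given in unary, among the stages. The levels are $0,\ldots,R_i$, and $\mc X_i$ is the convex hull of the incidence vectors of the allocations that spend exactly, or at most, $R_i$. Dynamic programming over the stage and the remaining budget maximizes any linear function over $\mc X_i$, so Assumption~\ref{as:1}(b) holds. A cost vector $c_i$ can represent an arbitrary function of the player's own allocation at each stage. All numerical data are rational.

\subsection{Lossy Tullock games with indivisible resources}

Let the stage payoffs be given by~\eqref{eq:tullock}, with arbitrary tables $\phi_{i,k}(s)\geq0$. These may model increasing returns, minimum fleet sizes, or unequal efficiencies. Theorem~\ref{th:2} applies directly, and for unilateral deviations the loss improves the factor.

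\begin{proposition}\label{prop:tullock}
In such a game, let $\bar s\leq1$ be a rational upper bound on the share of a stage prize that a player receives at any pure profile. Then a $(1+\bar s,\delta)$-Nash equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$. One may always take $\bar s=\max_{i,k,s}\phi_{i,k}(s)/(\phi_{i,k}(s)+\varepsilon_k)<1$.
\end{proposition}
\begin{proof}
Fix a stage and condition on all levels. Let $\phi'$ and $\phi$ be the rates of the new and the old entry of player $i$, and let $z$ be the total rate of its rivals, including $\varepsilon_k$. Since exponential times are memoryless,
\[
\Pr\bigl(\tau'_{i,k}<\tau_{i,k}<T_{i,k}\bigr)=\frac{\phi'}{\phi'+\phi+z}\cdot\frac{\phi}{\phi+z}\leq\bar s\,\frac{\phi}{\phi+z}.
\]
Averaging gives $\bo_i(\by_i,\bx)\leq\bar s\,\bp_i(\bx)$. For $\rho=1+\bar s$, the output of Theorem~\ref{th:2} therefore satisfies
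\[
\bp_i(\by_i,\bx_{-i})\leq\rho\,\bp_i(\bx)+\rho\,c_i^T(\by_i-\bx_i)+\delta ,
\]
and division by $\rho$ gives~\eqref{eq:eq}.
\end{proof}

\subsection{Multiplayer Colonel Blotto games}

In the discrete Blotto game with common values, the highest bid wins each stage and ties are broken uniformly at random.

\begin{corollary}\label{cor:blotto}
For discrete Blotto games with common values, any number of players, and arbitrary budgets given in unary, a $(2,\delta)$-strong equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$. If there are no costs, troops may be withheld, and a zero bid never wins, then a $(2+\lambda,0)$-strong equilibrium can be computed in time polynomial in the input size and $\log(1/\lambda)$.
\end{corollary}
\begin{proof}
Let $R=\max_iR_i$. Let a bid $s$ arrive uniformly in $[R-s,R-s+1]$, and let the fictitious player never arrive. The first arrival is then a uniformly chosen highest bidder, so Theorem~\ref{th:2} applies. For the second claim, let zero bids fail, and use Corollary~\ref{cor:mult} with $m=\max_kW_k$.
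\end{proof}

The first claim extends to head starts, player-specific efficiencies and reserve bids. It suffices to sort all possible scores of a stage, assign consecutive unit intervals to them, and let the fictitious player hold the reserve.

\subsection{Fleet games with nearest-vehicle dispatch}

Consider companies that operate finite fleets over a finite horizon. Each vehicle is an explicitly given finite Markov decision process, whose state may record its zone and battery level. Vehicles need not be identical. Each request $k$ has a fixed time step, an expected fare $W_k$, and a random patience, which plays the role of the fictitious player. The state and input of a vehicle at that step determine the law of its pickup time, and the earliest vehicle takes the fare unless the passenger has left. We assume that these laws satisfy Assumption~\ref{as:1}(c), that vehicles have independent dynamics, and that serving a request does not alter these dynamics.

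We treat each vehicle as a player whose levels are its state--input pairs. Its polytope is described by the flow conservation constraints on its occupation measure. Charging at exogenous prices is represented by costs on additional stages with zero prize. A company is then a coalition. Under any centralized policy of a company that observes only its own vehicles, each vehicle has an occupation measure that satisfies the same constraints, so the policy is a deviation in the sense of Section~\ref{sec:2}.

Theorem~\ref{th:2} therefore computes, in polynomial time, vehicle policies for which every company satisfies~\eqref{eq:eq} with $\rho=2$ against all such centralized policies. With a single time step, this covers Voronoi games on graphs~\cite{DuT} with any numbers of firms and facilities, where ties are shared equally among the nearest facilities.

\section{Limits of Approximation}\label{sec:6}

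The constant $\frac12$ in~\eqref{eq:main} cannot be increased. Consider one stage of the form~\eqref{eq:tullock} with $W_k=\varepsilon_k=1$, in which each player has a single level of rate one. A player earns $1/(N+1)$, and a second entry raises this to $2/(N+2)$. For the weaker requirement~\eqref{eq:eq}, we have the following computational bounds.

\begin{proposition}\label{prop:hard}
(a) There is a constant $\delta_0>0$ such that computing a $(1+\delta_0,\delta_0)$-Nash equilibrium is PPAD-hard, even for lossy Tullock games without costs in which every player has two allocations.

(b) Let $\rho<e/(e-1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every cost-free lossy race satisfying Assumption~\ref{as:1} and every $\delta>0$, a strategy $\bx$ with $\bp_{\mc I}(\bx)\geq\rho^{-1}\max_{\by\in\mc X}\bp_{\mc I}(\by)-\delta$.
\end{proposition}
\begin{proof}
(a) Rubinstein~\cite{Rub} proved that, for some constant $\epsilon_0\in(0,1)$, it is PPAD-hard to find an additive $\epsilon_0$-Nash equilibrium of a polymatrix game of degree three with actions $\{0,1\}$. Player $i$ earns $\sum_jA^{ij}_{a_ia_j}$ in this game, where $j$ ranges over its neighbors and all entries lie in $[0,1]$.

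Fix an integer $P\geq288/\epsilon_0$, and let all $\varepsilon_k=1$. For each ordered pair of neighbors $(i,j)$ and all $a,b\in\{0,1\}$, create a stage with prize $A^{ij}_{ab}$. Player $j$ participates there with rate $P^2$ if it plays $1-b$, and player $i$ with rate $P$ if it plays $a$. All other rates are zero. In the limit $P\to\infty$, player $i$ wins this stage exactly when $(a_i,a_j)=(a,b)$. Player $j$ wins it whenever $a_j=1-b$, so its total from the stages in which it has this role is a number $w_j(a_j)\in[0,6]$. For each $j$ and $a$, add a stage with prize $6-w_j(a)$ in which only $j$ participates, with rate $P$ if it plays $a$ and zero otherwise.

In the limit, every player earns its polymatrix payoff plus $6$. Each actual share is within $2/P$ of its limit, and the stages open to a player have total prize at most $36$. Payoffs thus differ from their limits by at most $72/P$, and never exceed $10$. With $\delta_0=\epsilon_0/24$, a $(1+\delta_0,\delta_0)$-Nash equilibrium has additive regret at most $12\delta_0$. Its regret in the polymatrix game is then at most $12\delta_0+144/P\leq\epsilon_0$.

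(b) Feige~\cite{Feige} proved that choosing $N$ sets from a given family so as to cover the most elements is NP-hard to approximate within any constant ratio above $1-1/e$. Let each of $N$ players choose one set, and let each element be a stage with prize one. An entry arrives uniformly in $[0,1]$ if the chosen set contains the element, and fails otherwise. The fictitious player never arrives. Then $\bp_{\mc I}(\bx)$ is the expected number of covered elements, and the method of conditional expectations turns $\bx$ into a pure profile that covers at least as many. As the optimum is at least one, a sufficiently small constant $\delta$ gives a ratio above $1-1/e$.
\end{proof}

\begin{remark}
The correction~\eqref{eq:g} does not guarantee a factor below two, even for unilateral deviations. Take one player, a fictitious player who never arrives, and two stages with prizes $1$ and $w<1$. A slow allocation arrives uniformly in $[1,2]$ at the first stage and fails at the second. A fast one arrives uniformly in $[0,1]$ at both. Thin the game, put $\Lambda=\log(1/\eta)$, and let the player use the slow allocation. The corrected values of the slow and the fast allocation are then $2(1-\eta)-\Lambda$ and $(1-\eta)(1+w-\Lambda)$. For small $\eta$ the former is larger, so the slow allocation solves $\mathrm{VI}(\mc X,F)$, although the fast one earns $1+w$ times as much.
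\end{remark}

\section{Conclusion}\label{sec:7}

This paper showed that lossy contests with common prizes and independent arrival times retain a monotone structure when divisibility and concavity are dropped. After a small perturbation, the structure is exposed by a toll that each player can compute from its own data and one aggregate curve per stage. Under Assumption~\ref{as:1}, this gives factor-two equilibria in polynomial time for any number of players, with the same guarantee against coalitions.

Several questions remain open. Unless PPAD has polynomial-time algorithms, the best polynomial-time factor for unilateral deviations lies between $1+\delta_0$ and $2$. Our guarantee concerns expected payoffs, and we do not know whether it can be obtained for every allocation in the support of a strategy. The analysis also leaves aside player-specific prizes, charging prices that depend on the rivals' demand, and policies that react to the rivals' states.

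\end{document}
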